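# On the Optimality of the Gaussian Information Bottleneck with Side Information: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Globerson and Tishby [12] proved that when $X$ and $Y$ are jointly Gaussian, no compression of $X$ retains more about $Y$ than the best noisy linear projection of the same rate. This paper asks the same question for the information bottleneck with side information [6], in which a representation should predict some variables and be uninformative about others.

A *Gaussian model* consists of jointly Gaussian vectors: a source $X$, relevant variables $Y_1,\dots,Y_r$ with $I(X;Y_i)<\infty$, and irrelevant variables $Z_1,\dots,Z_m$. An *encoder* is a channel $p(t|x)$ into a standard Borel space, with $I(T;X)<\infty$. Given positive weights $\beta_i$ and $\gamma_j$, the problem is

$$L^*=\sup_{p(t|x)}L(T),\qquad L(T)=\sum_{i=1}^r\beta_iI(T;Y_i)-\sum_{j=1}^m\gamma_jI(T;Z_j)-I(T;X). \tag{1}$$

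Let $L^G$ be the supremum over encoders that are jointly Gaussian with $X$. This restricted problem was considered in [5] for one variable of each kind. Let $L_N^*$ be the optimum of Equation 1 when $N$ independent copies of the model are encoded together.

The main result determines when the Gaussian restriction loses nothing. Put

$$\beta=\min_i\beta_i,\qquad \gamma=\sum_j\gamma_j,\qquad g=\max\{\gamma/2,\gamma_1,\dots,\gamma_m\},\qquad \beta^*=(1+g)(1+\gamma-g). \tag{2}$$

**Theorem 1** *Fix the weights and assume $\beta>1$. Then $L^*=L^G$ for every Gaussian model, in every dimension, if and only if $\beta\ge\beta^*$.*

*In this range every stationary point of the Gaussian problem is a global optimum among all encoders, and $L_N^*=NL^G$ for every $N$. If $\beta>\beta^*$, there is a single matrix $K$ such that an encoder is optimal exactly when $p(x|t)$ is Gaussian with covariance $K$ for almost every $t$.*

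With no irrelevant variables $\beta^*=1$, which gives the Lagrangian form of [12]. The threshold is $1+\gamma_1$ for one irrelevant variable and $(1+\gamma_1)(1+\gamma_2)$ for two. If no weight exceeds half of the total, it is $(1+\gamma/2)^2$, however many variables there are.

For an example of failure, let $X=(X_1,X_2)$ be standard, and let $X_1$ and $X_2$ be irrelevant with weight one each. Then $\beta^*=4$. Take $3\le\beta<4$, and let $Y$ observe each coordinate in independent noise with squared correlation $2/\beta$. The argument of Section 7.4 shows that no Gaussian encoder improves on a constant, whereas one noisy bit about the product $X_1X_2$ does.

If $r=1$ and $\beta\le1$, a constant encoder is optimal by data processing. Theorem 1 therefore settles all weights for one relevant variable. When there are several and some have weight at most one, we do not classify the weights. Theorem 3 instead gives a sharp condition on the correlations that is valid for all weights.

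Up to a constant, $L(T)$ is the signed sum of entropies

$$h(X|T)+\sum_j\gamma_jh(Z_j|T)-\sum_i\beta_ih(Y_i|T). \tag{3}$$

Such sums underlie converse theorems for Gaussian networks. The closest known optimality results impose one of three structures on the positive terms.

- There is only one positive term [13, 15]. Stiles and Wornell [16] recently used this to solve the case $m=0$.
- The positive terms are totally ordered by degradation [14, 18]. This essentially contains the sufficiency in Theorem 1 for $r=m=1$.
- An intermediate channel separates all positive terms from all negative ones [19].

The inequalities of [2, 3] also have several positive terms, but these belong to blocks that are independent or whose coupling is optimized. The doubling method [11] requires a single-letterization step. For three or more unordered channels, that step runs into the entropy characterization problem [8, Chapter 15]. Abbe and Zheng [1] showed that Gaussian optimality can fail for signed sums. Theorem 1 assumes no relation among the channels and uses no single-letterization. To our knowledge it is the first result of this kind with arbitrarily many unordered terms of each sign.

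The proof shows that Gaussian optimality is equivalent to a positive correlation inequality for matrix-valued increasing functions. Section 2 determines when that inequality holds. Section 3 describes the Gaussian problem, and Section 4 represents an arbitrary encoder by a function on matrices. Section 5 proves the equivalence and Theorem 1. Section 6 treats weights below the threshold, and Section 7 contains the remaining proofs.

## 2 Notations and matrix properties

**Notation 1** *Logarithms are natural and Gaussian variables have mean zero. We write $\Sigma_x$ for a covariance and $\Sigma_{w|x}$ for a conditional covariance. After redundant coordinates are dropped, each of $X,Y_i,Z_j$ has nonsingular covariance. The positive semidefinite order is $\preceq$, and $[0,I]=\{P:0\preceq P\preceq I\}$.*

**Notation 2** *For a random vector $U$ and a possibly rectangular matrix $B$ with $B^TB\preceq I$, let*

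$$U_B=BU+(I-BB^T)^{1/2}\xi,$$

*where $\xi$ is a fresh standard Gaussian vector. For $P\in[0,I]$, write $U[P]=U_{P^{1/2}}$.*

These channels send a standard Gaussian input to a standard Gaussian output. They are ordered by $B^TB$.

**Lemma 1** *If $B^TB\preceq\tilde B^T\tilde B\preceq I$, then the channel $U\mapsto U_B$ equals $U\mapsto(U_{\tilde B})_C$ for some $C$ with $C^TC\preceq I$.*

Proof: Since $|Bv|\le|\tilde Bv|$ for all $v$, there is a contraction $C$ with $B=C\tilde B$. The composed channel has noise covariance $C(I-\tilde B\tilde B^T)C^T+I-CC^T=I-BB^T$. □

**Notation 3** *Let $\Omega=\{0,1,\dots,m,\infty\}$. The index $j$ stands for $Z_j$, the index $0$ for no observation, and $\infty$ for $X$. Define*

$$w_\infty=\frac1\beta,\qquad w_j=\frac{\gamma_j}\beta,\qquad w_0=1-\frac{1+\gamma}\beta .$$

*By an order we mean a partial order on $\Omega$ in which $0$ is least and $\infty$ is greatest. The order is flat if it has no other relations.*

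A map $s\mapsto G_s$ from $\Omega$ to real symmetric matrices is *increasing* if $G_s\preceq G_u$ whenever $s$ precedes $u$. Write $\bar G=\sum_sw_sG_s$. For two maps into matrices of the same size, define

$$\operatorname{Cov}(G,H)=\sum_sw_s\operatorname{tr}(G_sH_s)-\operatorname{tr}(\bar G\bar H)=\sum_{\{s,u\}}w_sw_u\operatorname{tr}\big((G_s-G_u)(H_s-H_u)\big). \tag{4}$$

The last sum is over unordered pairs.

**Notation 4** *The weights $w$ are matrix associated if $w_0\ge0$ and $\operatorname{Cov}(G,H)\ge0$ for all increasing $G,H$ of every size.*

For $1\times1$ matrices this is association in the sense of [9].

We will twice use a normal form for $G$ and $H$. Subtracting $G_0$ and $H_0$ does not change Equation 4, so assume that both vanish. An arbitrarily small increase makes $G_\infty$ and $H_\infty$ positive definite. Put

$$G'_s=G_\infty^{-1/2}G_sG_\infty^{-1/2},\qquad H'_s=H_\infty^{-1/2}H_sH_\infty^{-1/2},\qquad \Psi=G_\infty^{1/2}H_\infty^{1/2}.$$

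Then $G'$ and $H'$ increase from $0$ to $I$, and

$$\operatorname{tr}(G_sH_u)=\operatorname{tr}(\Psi^TG'_s\Psi H'_u). \tag{5}$$

The next lemma is the source of the threshold. Its proof uses the vector representation from Tsirelson's bound for quantum correlations [17].

**Lemma 2** *For the flat order, $w$ is matrix associated if and only if $\beta\ge\beta^*$. In that case, for increasing $G,H$,*

$$\operatorname{Cov}(G,H)\ge\frac{\beta-\beta^*}{\beta^2}\operatorname{tr}\big((G_\infty-G_0)(H_\infty-H_0)\big). \tag{6}$$

Proof: Note that $\beta^*=1+\gamma+g(\gamma-g)$. Suppose $\beta\ge\beta^*$, so that $w_0\ge0$. By continuity we may use the normal form. Let $c=\operatorname{tr}(G_\infty H_\infty)$, the squared Frobenius norm of $\Psi$. The matrices

$$a_j=(2G'_j-I)\Psi/\sqrt c,\qquad b_j=\Psi(2H'_j-I)/\sqrt c\qquad(1\le j\le m)$$

have Frobenius norm at most one. In Equation 4, the pairs $\{0,j\}$ and $\{j,\infty\}$ contribute nonnegative terms. Dropping them and using Equation 5 gives

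$$\frac{\beta^2}{c}\operatorname{Cov}(G,H)\ge\beta-1-\gamma+\frac14\sum_{j<k}\gamma_j\gamma_k\langle a_j-a_k,b_j-b_k\rangle. \tag{7}$$

The function $V(a)=\sum_{j<k}\gamma_j\gamma_k\|a_j-a_k\|^2$ is convex, so on a product of unit balls it is largest at unit vectors. For unit vectors the triangle inequality gives $\|\sum_j\gamma_ja_j\|\ge2g-\gamma$, and therefore

$$V(a)=\gamma^2-\Big\|\sum_j\gamma_ja_j\Big\|^2\le4g(\gamma-g).$$

By Cauchy–Schwarz, the last term of Equation 7 is at least $-\frac14\sqrt{V(a)V(b)}\ge-g(\gamma-g)$. This proves Equation 6.

For the converse, choose angles $\theta_j$ with $|\sum_j\gamma_je^{\mathrm i\theta_j}|=2g-\gamma$. If one weight exceeds $\gamma/2$, point it opposite to all the others. Otherwise the weights are the side lengths of a closed, possibly degenerate, plane polygon. Define

$$G_j=\frac12\begin{pmatrix}1+\cos\theta_j&\sin\theta_j\\ \sin\theta_j&1-\cos\theta_j\end{pmatrix},\qquad H_j=I-G_j,$$

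with $G_0=H_0=0$ and $G_\infty=H_\infty=I$. Each $G_j$ is a projection, so $G_jH_j=0$. The matrix $\sum_j\gamma_jG_j$ has eigenvalues $g$ and $\gamma-g$. On the same eigenvectors, $\sum_j\gamma_jH_j$ has eigenvalues $\gamma-g$ and $g$. Hence $\operatorname{Cov}(G,H)=2/\beta-2\beta^*/\beta^2$, which is negative when $\beta<\beta^*$. □

Scalars do not suffice here. For three weights equal to one, the same proof gives ordinary association for $\beta\ge6$, while $\beta^*=25/4$.

## 3 The structure of $L^G$

Let $W$ be any of $X,Y_i,Z_j$, and write $W=A_WX+\xi_W$ with $\xi_W$ independent of $X$. A Gaussian encoder affects $L$ only through $K=\Sigma_{x|t}$, which satisfies $0\prec K\preceq\Sigma_x$. Every such $K$ is realized by

$$T_K=(K^{-1}-\Sigma_x^{-1})^{1/2}X+\xi .$$

Define

$$C_W=A_WKA_W^T+\Sigma_{w|x},\qquad B_W=C_W^{-1/2}A_WK^{1/2},\qquad P_W=B_W^TB_W. \tag{8}$$

The matrix $C_W$ is invertible, because it has the same kernel as $\Sigma_w$. We have $P_W\in[0,I]$, $P_X=I$, and $I(T_K;W)=\frac12\log(|\Sigma_w|/|C_W|)$.

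Abbreviate $Q_i=P_{Y_i}$ and $P_j=P_{Z_j}$, and put

$$M=I+\sum_j\gamma_jP_j-\sum_i\beta_iQ_i,\qquad \Theta=K^{-1/2}\Sigma_xK^{-1/2}-I\succeq0.$$

We call $K$ *stationary* if it satisfies the first order conditions

$$M\succeq0,\qquad\operatorname{tr}(M\Theta)=0. \tag{9}$$

As in [15, 19], these conditions are all that we will use about the Gaussian optimum.

Say that $W$ is a *degraded version* of $W'$ if the channel $p(w|x)$ is $p(w'|x)$ followed by another channel. Let $\rho_W$ be the largest canonical correlation between $X$ and $W$. Thus $1-\rho_W^2$ is the smallest eigenvalue of $\Sigma_{x|w}\Sigma_x^{-1}$.

**Lemma 3** *The value $L^G$ is attained at a stationary $K$. For every $K$ we have $P_W\preceq\rho_W^2I$, and $P_W\preceq P_{W'}$ whenever $W$ is a degraded version of $W'$.*

Proof: We have $L(T_K)\le\sum_i\beta_iI(X;Y_i)-I(T_K;X)$, which tends to $-\infty$ as $|K|\to0$. So the maximum is attained. The derivative of $L(T_K)$ in the direction $K^{1/2}HK^{1/2}$ is $\frac12\operatorname{tr}(MH)$. Every $H\preceq0$ is a feasible direction, so $M\succeq0$ at the maximum. The direction $H=\Theta$ is also feasible, which forces $\operatorname{tr}(M\Theta)=0$.

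The largest eigenvalue of $P_W$ is the maximum over $v\ne0$ of $v^TA_WKA_W^Tv/v^TC_Wv$. This increases with $K$ and equals $\rho_W^2$ at $K=\Sigma_x$.

Finally, feed the channel $p(w|x)$ with an $\mathcal N(0,K)$ input. The best estimate of the input has error covariance $K^{1/2}(I-P_W)K^{1/2}$, and degrading the output can only increase this matrix. □

## 4 Canonical representation

The matrices $P_j$ and $Q_i$ need not commute, so there is in general no basis that decouples the problem as in [12]. Instead we record how an encoder behaves against all Gaussian channels at once.

Fix a stationary $K$ and an arbitrary encoder $T$, and let $U=K^{-1/2}X$. With $D$ denoting relative entropy, define

$$F(B^TB)=E_T\,D\big(p(U_B\mid T)\,\big\|\,\mathcal N(0,I)\big). \tag{10}$$

By Lemma 1 and data processing, the right side depends only on $B^TB$ and increases with it. Also $F(I)<\infty$, since $h(X|T)$ is finite. Thus $F$ is a bounded increasing function on $[0,I]$ with $F(0)=0$.

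**Lemma 4** *The gap between $T_K$ and $T$ is*

$$L(T_K)-L(T)=F(I)+\sum_j\gamma_jF(P_j)-\sum_i\beta_iF(Q_i). \tag{11}$$

Proof: The pair $(C_W^{-1/2}W,T)$ has the law of $(U_{B_W},T)$. Expanding the relative entropy and using $E[UU^T]=I+\Theta$, we get

$$h(W|T)=\tfrac12\log|2\pi eC_W|+\tfrac12\operatorname{tr}(P_W\Theta)-F(P_W). \tag{12}$$

The first term on the right is $h(W|T_K)$. Substitute into Equation 3. The trace terms add up to $\frac12\operatorname{tr}(M\Theta)=0$. □

The key property of $F$ is that its increments increase. The next two lemmas are proved in Sections 7.1 and 7.2.

**Lemma 5** *The function $F$ is lower semicontinuous and has the following properties.*

1. *If $P,H_1,H_2\succeq0$ and $P+H_1+H_2\preceq I$, then*
$$F(P+H_1+H_2)+F(P)\ge F(P+H_1)+F(P+H_2).$$
2. *If $P\preceq P'$, then $F$ is convex on the segment from $P$ to $P'$.*
3. *If $c_i\ge1$, $H_i\succeq0$ and $\sum_ic_iH_i\preceq R\preceq I$, then $\sum_ic_iF(H_i)\le F(R)$.*

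**Lemma 6** *On $[0,I]$, the function $F$ is a pointwise limit of smooth functions $F_\epsilon$ that satisfy*

$$0\preceq\nabla F_\epsilon(P)\preceq\nabla F_\epsilon(P')\qquad\text{whenever }0\preceq P\preceq P'\preceq I .$$

## 5 Proof of Theorem 1

We prove a more general statement, which allows for known relations among the irrelevant variables. A model *respects* an order on $\Omega$ if $Z_j$ is a degraded version of $Z_k$ whenever $j$ precedes $k$, for $1\le j,k\le m$. Every model respects the flat order.

**Theorem 2** *Fix an order and weights with $\beta>1$. Then $L^*=L^G$ for every Gaussian model that respects the order if and only if $w$ is matrix associated. In that case $T_K$ is optimal for every stationary $K$, and $L^*_N=NL^G$ for every $N$.*

Necessity follows from two constructions, given in Sections 7.3 and 7.4. Each uses a single relevant variable, of weight $\beta$. Any other relevant variables are taken to be independent of $X$.

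**Lemma 7** *Suppose $0<q<1$ and $1/q<\beta<1+\gamma$. There is a scalar model with $\rho_Y^2=q$ and $Z_1=\dots=Z_m$ in which $L^*>L^G$.*

**Lemma 8** *Suppose $w_0\ge0$ but $w$ is not matrix associated. There is a model respecting the order in which $L^G=0$ and some binary encoder has $L(T)>0$.*

If $w_0<0$, Lemma 7 applies with any $q\in(1/\beta,1)$, and its model respects every order. Lemma 8 covers the remaining case.

For sufficiency, assume that $w$ is matrix associated, and let $K$, $T$ and $F$ be as in Section 4. Set $P_0=0$ and $P_\infty=I$. By Lemma 3 the map $s\mapsto P_s$ is increasing. Its mean is

$$\bar P=\frac1\beta\Big(I+\sum_j\gamma_jP_j\Big)\in[0,I].$$

The condition $M\succeq0$ says that $\sum_i(\beta_i/\beta)Q_i\preceq\bar P$. Part 3 of Lemma 5 then gives $\sum_i\beta_iF(Q_i)\le\beta F(\bar P)$. By Lemma 4,

$$L(T_K)-L(T)\ge\beta\Big(\sum_sw_sF(P_s)-F(\bar P)\Big). \tag{13}$$

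We therefore need Jensen's inequality for $F$, although $F$ need not be convex. Association takes the place of convexity. For vectors with the coordinatewise order, this principle follows from [7].

For $0\le u\le1$ define

$$G^u_s=\nabla F_\epsilon\big((1-u)\bar P+uP_s\big).$$

This is increasing in $s$ by Lemma 6. Differentiating along the interpolation gives

$$\sum_sw_sF_\epsilon(P_s)-F_\epsilon(\bar P)=\int_0^1\sum_sw_s\operatorname{tr}\big(G^u_s(P_s-\bar P)\big)\,du=\int_0^1\operatorname{Cov}(G^u,P)\,du\ge0. \tag{14}$$

Let $\epsilon\to0$. Equation 13 yields $L(T)\le L(T_K)$, so $T_K$ is optimal.

The model formed by $N$ independent copies respects the same order, and $\operatorname{diag}(K,\dots,K)$ is stationary for it. Applying the result to this model gives $L_N^*=NL^G$. This proves Theorem 2. □

Theorem 2 and Lemma 2 give all of Theorem 1 except uniqueness. For uniqueness we keep the remainder in Equation 6. Put $\tau=1/\beta$. Since $\tau I\preceq\bar P\preceq I$,

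$$G^u_\infty\succeq\nabla F_\epsilon\big((\tau+u(1-\tau))I\big),\qquad G^u_0\preceq\nabla F_\epsilon\big((1-u)I\big).$$

Consequently

$$\int_0^1\operatorname{tr}(G^u_\infty-G^u_0)\,du\ge\frac{F_\epsilon(I)-F_\epsilon(\tau I)}{1-\tau}-\big(F_\epsilon(I)-F_\epsilon(0)\big).$$

Combine this with Equations 6, 13 and 14, and let $\epsilon\to0$. The result is the dimension-free bound

$$L^G-L(T)\ge\frac{\beta-\beta^*}{\beta-1}\big(\tau F(I)-F(\tau I)\big). \tag{15}$$

Suppose that $\beta>\beta^*$ and $T$ is optimal. By Equation 15, the convex function $u\mapsto F(uI)$ meets its chord at the interior point $\tau$. It is therefore linear, and $F(I)=2F(I/2)$.

Take $B=2^{-1/2}\binom II$ in Equation 10. The two blocks of $U_B$ may be written as $(U+\xi)/\sqrt2$ and $(U-\xi)/\sqrt2$, so

$$0=F(I)-2F(I/2)=I(U+\xi;U-\xi\mid T).$$

The Kac–Bernstein theorem [10, Section III.4] states that two independent real variables whose sum and difference are independent are Gaussian with equal variances. Given $T=t$, apply it to $v^TU$ and $v^T\xi$ for each $v$. For almost every $t$, the conditional law of $U$ is Gaussian with covariance $I$, and so that of $X$ is Gaussian with covariance $K$.

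Conversely, any encoder with such posteriors has the same conditional entropies as $T_K$, and is optimal. This completes the proof of Theorem 1. □

The proof also gives an extremal entropy inequality for inputs that are not Gaussian.

**Corollary 1** *Fix the channels $p(y_i|x)$ and $p(z_j|x)$ of a Gaussian model, and let $\beta>1$ and $\beta\ge\beta^*$. Among all pairs $(X,T)$ with $E[XX^T]\preceq\Sigma_x$ and finite $h(X|T)$, Equation 3 is maximized by a constant $T$ and $X\sim\mathcal N(0,K)$, for any stationary $K$.*

Proof: Equation 12 holds with $\Theta$ replaced by $E[UU^T]-I\preceq\Theta$. Since $M\succeq0$, the trace terms add up to at most zero. The rest of the argument does not use the marginal law of $X$. □

## 6 Weights below the threshold

When $\beta<\beta^*$, Gaussian optimality depends on the model. We first give two kinds of structure that lower the threshold to $1+\gamma$. Throughout this section $m\ge1$.

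**Corollary 2** *Assume $\beta\ge1+\gamma$. Then $L_N^*=NL^G$ for all $N$ in each of the following cases.*

1. *The irrelevant variables are totally ordered by degradation.*
2. *The irrelevant variables are the subsets of a finite list of jointly Gaussian attributes, and $\gamma_j/\gamma$ is the probability of the $j$-th subset when attributes are selected independently.*

Proof: On a totally ordered set every term in the last sum of Equation 4 is nonnegative. Theorem 2 gives the first case.

For the second, order the subsets by inclusion. Under any partition of the index set, Cov is the average covariance within the classes plus the covariance of the class means. Partition the subsets according to whether one given attribute is selected. By independence the two class means are ordered, so their covariance is nonnegative. Induction on the number of attributes shows that the product measure has nonnegative Cov. Now partition $\Omega$ into $\{0\}$, the subsets, and $\{\infty\}$. The three class means are again ordered, so $w$ is matrix associated. □

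The next result places no condition on the irrelevant variables or on the weights $\beta_i$.

**Theorem 3** *If $\rho_{Y_i}^2\le1/(1+\gamma)$ for all $i$, then $L_N^*=NL^G$ for all $N$ and all positive $\beta_i$. For every choice of the $\gamma_j$, the statement becomes false if $1/(1+\gamma)$ is replaced by a larger number.*

Proof: Sharpness is Lemma 7. For the first claim, let $\alpha=1/(1+\gamma)$ and fix a stationary $K$. Put

$$R_j=\frac{I+\gamma P_j}{1+\gamma},\qquad c_j=\frac{(1+\gamma)\gamma_j}{\gamma}.$$

Lemma 3 gives $Q_i\preceq\alpha I\preceq R_j$, and stationarity gives $\sum_i\beta_iQ_i\preceq\sum_jc_jR_j$.

We integrate along rays, as in semigroup proofs of the Brascamp–Lieb inequality [4]. Let $\Gamma=\int_0^1\nabla F_\epsilon(u\alpha I)\,du\succeq0$. By Lemma 6,

$$F_\epsilon(Q_i)-F_\epsilon(0)\le\operatorname{tr}(\Gamma Q_i),\qquad F_\epsilon(R_j)-F_\epsilon(0)\ge\operatorname{tr}(\Gamma R_j).$$

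Sum these inequalities and let $\epsilon\to0$. With part 2 of Lemma 5, we obtain

$$\sum_i\beta_iF(Q_i)\le\sum_jc_jF(R_j)\le F(I)+\sum_j\gamma_jF(P_j).$$

Lemma 4 shows that $T_K$ is optimal. The same argument applies to $\operatorname{diag}(K,\dots,K)$ for $N$ copies. □

Finally, we compute the optimum per copy for all weights when the irrelevant variables are totally ordered. This includes the original problem of [6], which has one variable of each kind. The upper bound is essentially the ordered case of [14, 18]. The lower bound is the classical binning construction [8], in the following form, proved in Section 7.5.

**Lemma 9** *Let $V$ be an encoder with finitely many values and let $0\le b\le H(V)$. There are encoders $T_N$ of $N$ copies such that $\frac1NI(T_N;W^N)\to(I(V;W)-b)_+$ for every variable $W$ of the model.*

**Theorem 4** *Let $r=1$ and $\beta>1$, and let each $Z_{j+1}$ be a degraded version of $Z_j$. Then $\lim_NL_N^*/N$ equals the Gaussian optimum $L^G$ computed with the truncated weights*

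$$\gamma'_j=\min\Big\{\gamma_j,\ \Big(\beta-1-\sum_{k<j}\gamma_k\Big)_+\Big\}.$$

Proof: Lowering the weights can only increase $L$, and $\sum_j\gamma'_j\le\beta-1$. Corollary 2 gives the upper bound, with equality if $\gamma\le\beta-1$.

Suppose $\gamma>\beta-1$, and let $\ell$ be the last index with $\gamma'_\ell>0$. For a finite-valued encoder $V$, apply Lemma 9 with $b=I(V;Z_\ell)$. Since $I(V;Z_j)$ decreases with $j$, the limit of $L(T_N)/N$ is at least

$$\beta\big(I(V;Y)-b\big)-\sum_{j<\ell}\gamma_j\big(I(V;Z_j)-b\big)-\big(I(V;X)-b\big).$$

The coefficient of $b$ is $-\gamma'_\ell$, so this is the value of $V$ under the truncated weights. Now let $V$ run through finer and finer quantizations of the optimal Gaussian encoder for those weights. All the informations converge, which proves the lower bound. □

## 7 Proof of Lemmas

### 7.1 Proof of Lemma 5

Given $T=t$, the law of $U[P]$ is weakly continuous in $P$. Lower semicontinuity of relative entropy and Fatou's lemma show that $F$ is lower semicontinuous.

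For part 1, let $B$ be the vertical stack of $P^{1/2}$, $H_1^{1/2}$ and $H_2^{1/2}$, and write $U_B=(V_0,V_1,V_2)$. Any subcollection of these blocks is the output of the channel of Notation 2 for the corresponding rows of $B$. The reference measure in Equation 10 is a product over the blocks, and all the relative entropies are finite. Therefore

$$F(P+H_1+H_2)+F(P)-F(P+H_1)-F(P+H_2)=I(V_1;V_2\mid V_0,T)\ge0.$$

Taking $H_1=H_2$ shows that $F$ is midpoint convex on every increasing segment. A bounded midpoint convex function is convex, which gives part 2.

For part 3, convexity and $F(0)=0$ give $c_iF(H_i)\le F(c_iH_i)$. Part 1 with $P=0$ gives $\sum_iF(c_iH_i)\le F(\sum_ic_iH_i)$, and this is at most $F(R)$. □

### 7.2 Proof of Lemma 6

Let $R$ be a random symmetric matrix with a smooth density supported in $\{I\preceq R\preceq2I\}$. For $0<\epsilon<1/3$ put

$$F_\epsilon(P)=E\,F\big((1-3\epsilon)P+\epsilon R\big).$$

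For $P\in[0,I]$ the argument lies between $\epsilon I$ and $(1-\epsilon)I$. Hence $F_\epsilon$ is defined on a neighborhood of $[0,I]$, and it is smooth there because it is a convolution with a smooth density.

Let $P\preceq P'$ and $H\succeq0$. For small $u>0$, monotonicity and part 1 of Lemma 5 give

$$0\le F_\epsilon(P+uH)-F_\epsilon(P)\le F_\epsilon(P'+uH)-F_\epsilon(P').$$

Divide by $u$ and let $u\to0$. Since $H\succeq0$ is arbitrary, the gradient inequalities follow.

Monotonicity and part 2 of Lemma 5 also give

$$F\big((1-3\epsilon)P\big)\le F_\epsilon(P)\le F\big((1-3\epsilon)P+3\epsilon I\big)\le(1-3\epsilon)F(P)+3\epsilon F(I).$$

Together with lower semicontinuity, this shows that $F_\epsilon(P)\to F(P)$. □

### 7.3 Proof of Lemma 7

Choose $p\in(0,1)$ with $\beta q>1+\gamma p$. Let $X$ be a standard scalar Gaussian, let $Y=X[q]$, and let every $Z_j$ equal $Z=X[p]$. With $K=1-u$,

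$$2L(T_K)=-\beta\log(1-qu)+\gamma\log(1-pu)+\log(1-u).$$

The derivative at $u=0$ is positive. The best Gaussian encoder is therefore $T=aX+\xi$ with $a>0$.

We improve it by forgetting the sign of its large values. Let $\mathcal A=\{|T|>t_0\}$, and put $T'=|T|$ on $\mathcal A$ and $T'=T$ elsewhere. Let $\sigma$ be the sign of $T$. Given $T'$, this sign is uniform on $\mathcal A$ and is determined off $\mathcal A$. Thus for $W\in\{X,Y,Z\}$,

$$I(T;W)-I(T';W)=I(\sigma;W\mid T')=\Pr(\mathcal A)\big(\log2-H(\sigma\mid W,T',\mathcal A)\big).$$

Each $W$ is a positive multiple of $T$ plus independent Gaussian noise. Given $\mathcal A$, the probability that $W$ and $T$ have different signs therefore tends to zero as $t_0\to\infty$. By Fano's inequality, so does the conditional entropy above. It follows that

$$L(T')-L(T)=\Pr(\mathcal A)\big((1+\gamma-\beta)\log2+o(1)\big),$$

which is positive for large $t_0$. □

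### 7.4 Proof of Lemma 8

Take increasing $d\times d$ maps $G,H$ in normal form with $\operatorname{Cov}(G,H)<0$. Choose $\kappa\in(0,1)$ such that

$$\kappa^2\operatorname{tr}(\bar G\bar H)>\sum_sw_s\operatorname{tr}(G_sH_s). \tag{16}$$

Let $X=(X',X'')$ be standard Gaussian in $\mathbb R^d\times\mathbb R^d$. Put $S_s=\operatorname{diag}(G'_s,H'_s)$, and define

$$Z_j=X[S_j],\qquad Y=X[\kappa\bar S].$$

This model respects the order by Lemma 1, and $I(X;Y)<\infty$ because $\kappa<1$. For every encoder,

$$L(T)/\beta=I(T;X[\kappa\bar S])-\sum_sw_sI(T;X[S_s]). \tag{17}$$

For a Gaussian encoder,

$$I(T_K;X[S])=-\tfrac12\log\big|I-(I-K)^{1/2}S(I-K)^{1/2}\big|.$$

This is increasing and convex in $S$, so Equation 17 is at most zero. Hence $L^G=0$.

We now perturb the constant encoder along a second order Hermite polynomial, in the spirit of [1]. For a square-integrable $\phi$ of mean zero, write $J_\phi(S)=E\big[E[\phi(X)\mid X[S]]^2\big]$.

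Take first $\phi(x)=x'^T\Psi x''$. If $S=\operatorname{diag}(S',S'')$ and $X[S]=(W',W'')$, then

$$E[\phi(X)\mid X[S]]=W'^TS'^{1/2}\Psi S''^{1/2}W'',\qquad J_\phi(S)=\operatorname{tr}(\Psi^TS'\Psi S'').$$

By Equations 5 and 16,

$$\delta:=J_\phi(\kappa\bar S)-\sum_sw_sJ_\phi(S_s)>0.$$

Conditional expectation is a contraction in $L^2$. We may therefore replace $\phi$ by a nearby bounded function of mean zero and keep $\delta>0$.

Define $T\in\{-1,1\}$ by $p(t|x)=\frac12(1+t\eta\phi(x))$, for small $\eta>0$. Then $T$ is uniform, and expanding the binary entropy gives $I(T;X[S])=\frac12\eta^2J_\phi(S)+O(\eta^4)$. By Equation 17, $L(T)=\frac12\beta\delta\eta^2+O(\eta^4)$, which is positive for small $\eta$. □

### 7.5 Proof of Lemma 9

Apply $V$ to each copy independently. Let $R=H(V)-b$, and let $f$ be an independent, uniformly random map from the values of $V^N$ to a set of size $k=\lceil e^{NR}\rceil$. Put $T_N=(f,f(V^N))$. Clearly

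$$H(f(V^N)\mid f,W^N)\le\min\{\log k,\ NH(V|W)\}.$$

Fix $v^N$ and $w^N$. The conditional probability of the bin containing $v^N$, averaged over $f$, is at most $p(v^N|w^N)+1/k$. Jensen's inequality gives

$$H(f(V^N)\mid f,W^N)\ge E\min\{-\log p(V^N|W^N),\ \log k\}-\log2 .$$

By the law of large numbers and bounded convergence, $\frac1NH(f(V^N)\mid f,W^N)\to\min\{R,H(V|W)\}$. The same argument with constant $W$ gives $\frac1NH(f(V^N)\mid f)\to R$. The difference of the two limits is $(I(V;W)-b)_+$. □
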